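# On the polyhedrality of disjunctive closures: a characterization for unions of polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Split, cross and crooked cross cuts each come from one fixed disjunction, whose coordinates are replaced by integral affine functions of the integer variables. Dash, Günlük and Morán (2016) proved that finitely many replacements give the split closure of a finite union of rational polyhedra. We determine which disjunctions with finitely many rational polyhedral terms behave in this way on finite unions of rational polytopes, when continuous variables are allowed. Let $T$ be the set excluded by the disjunction, and obtain $T^\sharp$ from $T$ by extending each half-line in $T$ to a line. The closure of every such union is a polytope if and only if every compact subset of $T^\sharp$ can be mapped into $T$ by an integral affine map. It is always finitely generated if and only if every bounded subset can. The first condition also characterizes the disjunctions whose products with all cross-polytope disjunctions have polyhedral closures on every single rational polytope. It fails for crooked cross cuts. Finally, we prove that it is undecidable whether a given disjunction has a polyhedral closure on every rational mixed-integer polyhedron.

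## 1 Introduction

A class of disjunctive cuts for mixed-integer programs is usually specified by one pattern, such as "$y\le 0$ or $y\ge 1$", in which $y$ may be any integral affine function of the integer variables. There are infinitely many such functions, so the set of points satisfying all the cuts, called the closure, is not obviously a polyhedron. Cook, Kannan and Schrijver [7] proved that it is one for split cuts and rational polyhedra. Andersen, Louveaux and Weismantel [1] and Averkov [3] extended this to convex lattice-free sets of bounded max-facet-width. Basu, Hildebrand and Köppe [5] settled the case of triangle cuts for the two-row continuous group relaxation.

Dash, Günlük and Morán [10] proved polyhedrality for cross cuts [9, 13], where the excluded set is not convex. Their main tool was a finiteness theorem for split cuts on a *union* of polyhedra. They later treated multi-branch split sets and unions of polyhedra of bounded max-facet-width [11], and then lattice closures [12]. Together with [8], the last paper shows that the crooked cross closure of a rational polyhedron is a polyhedron.

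All of these results give sufficient conditions. We know of two results of a converse type. Averkov [2, Theorem 3.2] characterized the convex sets whose removal, followed by convexification, maps polyhedra to polyhedra. This concerns one set rather than a closure. Zhu [17] expressed the polyhedrality of a given closure in terms of the extreme rays of its cone of cuts. Neither result says which disjunctions have polyhedral closures.

In this paper we answer that question for unions of polytopes in the mixed-integer setting. The answer is a converse to [10, 11]: a disjunction has polyhedral closures on all such unions only if its closures are those of an explicit disjunction of the type studied in [11]. We also characterize finite generation, and we derive consequences for single polyhedra.

### 1.1 Earlier results, main theorems, and proof ideas

A *disjunction* is a set $D\subseteq\mathbb R^k$ that contains $\mathbb Z^k$ and is a finite union of rational polyhedra, called its terms. We always write $T=\mathbb R^k\setminus D$. For example, $(-\infty,0]\cup[1,\infty)$ is the split disjunction, and its Cartesian square is the cross disjunction.

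We work in $\mathbb R^{n+l}$, with $n\ge1$ integer and $l\ge0$ continuous variables. Unless stated otherwise, "every $P$" ranges over all $n$ and $l$. An *integral map* is an affine map with integer coefficients and integer constant terms that depends only on the integer variables. A point $x$ *survives* the integral map $\varphi:\mathbb R^{n+l}\to\mathbb R^k$ if $\varphi(x)\in D$. For $P\subseteq\mathbb R^{n+l}$ and a nonempty list $\Phi$ of integral maps, let

$$P(\varphi,D)=\operatorname{conv}\big(P\cap\varphi^{-1}(D)\big),\qquad \operatorname{Cl}_D(P,\Phi)=\bigcap_{\varphi\in\Phi}P(\varphi,D).$$

When $\Phi$ contains all integral maps, we write $\operatorname{Cl}_D(P)$. A closure is *finitely generated* if a finite sublist gives the same set. A sublist $\hat\Phi\subseteq\Phi$ is *dominating* on $P$ if every $\varphi\in\Phi$ satisfies $P(\hat\varphi,D)\subseteq P(\varphi,D)$ for some $\hat\varphi\in\hat\Phi$. We call a finite union of rational polytopes a *polytopal set*.

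**Theorem 1** ([10])**.** *For the split disjunction, every list has a finite dominating sublist on every finite union of rational polyhedra. For the cross disjunction, the closure of a rational polyhedron with respect to any list is finitely generated and polyhedral.*

Define

$$T^\sharp=\{y\in\mathbb R^k:\ \text{for some } r\in\mathbb R^k,\ y+\lambda r\in T\text{ for all large }\lambda\},\qquad D^\sharp=\mathbb R^k\setminus T^\sharp .$$

We call $D^\sharp$ the *straightening* of $D$, and we call $D$ *straight* if $D=D^\sharp$. By Lemma 1 below, $D^\sharp$ is a straight disjunction, and the complement of a straight disjunction is a finite union of open polyhedra of finite max-facet-width. The next theorem is therefore essentially that of [11]. We include a short proof of the form that we use.

**Theorem 2** ([11])**.** *Let $D$ be straight, and let $P$ be a rational polyhedron or a polytopal set. Then every $P(\varphi,D)$ is a rational polyhedron, and every list has a finite dominating sublist on $P$.*

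A set $K\subseteq\mathbb R^p$ is *$D$-coverable* if $\psi(K)\subseteq T$ for some integral map $\psi$, where all $p$ coordinates count as integer variables. The *cross-polytope disjunction* is

$$E_m=\Big\{z\in\mathbb R^m:\ \sum_{i=1}^m\big|z_i-\tfrac12\big|\ge\tfrac m2\Big\}.$$

It excludes a split set when $m=1$ and a lattice-free quadrilateral when $m=2$. Our main result is the following.

**Theorem 3.** *For a disjunction $D$, the following are equivalent.*

*(a) $\operatorname{Cl}_D(P)$ is a polytope for every polytopal set $P$.*

*(b) $\operatorname{Cl}_{D\times E_m}(P)$ is a polytope for every $m\ge1$ and every rational polytope $P$.*

*(c) Every compact subset of $T^\sharp$ is $D$-coverable.*

*(d) $\operatorname{Cl}_D(P)=\operatorname{Cl}_{D^\sharp}(P)$ for every polytopal set and every rational polyhedron $P$.*

The stronger conclusions of Theorem 1 have characterizations of the same kind.

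**Theorem 4.** *For a disjunction $D$, the following are equivalent.*

*(a) $\operatorname{Cl}_D(P)$ is finitely generated for every polytopal set $P$.*

*(b) The list of all integral maps has a finite dominating sublist on every polytopal set.*

*(c) Every bounded subset of $T^\sharp$ is $D$-coverable.*

**Theorem 5.** *The set $\operatorname{Cl}_D(P,\Phi)$ is a polyhedron for every rational polyhedron $P$ and every list $\Phi$ if and only if $D$ is straight. If $D$ is not straight, there is a counterexample in which $P$ is a polytope, $n=3$ and $l=0$.*

These three theorems describe three different classes of disjunctions (Section 5.3). Straightness can be tested by linear programming. The covering conditions cannot be replaced by any effective test, and polyhedrality on single polyhedra has no such test either.

**Theorem 6.** *No algorithm decides, given the terms of a disjunction $D$, whether $\operatorname{Cl}_D(P)$ is a polyhedron for every rational polyhedron $P$. The conditions of Theorem 3 and those of Theorem 4 are also undecidable.*

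The main difficulty is the implication (a) $\Rightarrow$ (c) in Theorem 3. Well-chosen integral maps may produce a curved family of cuts, but one must show that the other maps do not make these cuts redundant, while knowing almost nothing about $D$. We use only the fact that a linear map from $\mathbb R^{k+1}$ to $\mathbb R^k$ has a kernel. On a suitable union of polytopes, this forces every facet of the closure through a certain point to have a singular Hankel matrix. Finitely many such facets cannot imply the curved family.

Our results have three limits. Disjunctions have finitely many terms, so lattice cuts are not classified. The counterexamples behind Theorems 3, 4 and 6 use continuous variables, and we do not know whether these theorems hold when $P$ is restricted to $l=0$. Lastly, the factor $E_m$ in Theorem 3(b) cannot be dropped, as crooked cross cuts show (Section 6).

## 2 Preliminaries

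We use the following fact several times. If a compact set $K$ lies in the union of two open sets $U_0,U_1$, then $K\subseteq K_0\cup K_1$ for some polytopal sets $K_i\subseteq U_i$. To see this, cover $K$ by finitely many small rational cubes.

### 2.1 Straightening a disjunction

A point lies in $T$ exactly when it violates an inequality of each term of $D$. Hence $T=L_1\cup\dots\cup L_s$ for nonempty sets

$$L_h=\{y: a^Ty<b\text{ for all }(a,b)\in I_h\},$$

where each $I_h\subseteq\mathbb Z^k\times\mathbb Z$ is finite. Let $C_h=\{r:a^Tr\le0\text{ for all }(a,b)\in I_h\}$, and let $I_h^\sharp$ consist of the pairs $(a,b)\in I_h$ for which $a$ vanishes on $C_h$. Put

$$L_h^\sharp=\{y:a^Ty<b\text{ for all }(a,b)\in I_h^\sharp\}.$$

Fix an integer vector $r_h$ in the relative interior of $C_h$. Then $a^Tr_h<0$ for all $(a,b)\in I_h\setminus I_h^\sharp$.

**Lemma 1.**

1. *If $K\subseteq L_h^\sharp$ is bounded, then $K+\lambda r_h\subseteq L_h$ for all large $\lambda$.*
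2. *There is a positive integer $\omega$ such that $b-\omega<a^Ty<b$ for all $h$, all $(a,b)\in I_h^\sharp$ and all $y\in L_h^\sharp$.*
3. *$T^\sharp=L_1^\sharp\cup\dots\cup L_s^\sharp$, and $D^\sharp$ is a straight disjunction.*

*Proof.* Part 1 follows from the choice of $r_h$.

Let $(a,b)\in I_h^\sharp$. By Farkas' lemma, $-a$ is a nonnegative combination of the normals in $I_h$. Multiplying by $r_h$ shows that only normals in $I_h^\sharp$ occur. Thus $a^Ty$ is bounded below on $L_h^\sharp$, which proves part 2.

Part 1 gives $L_h^\sharp\subseteq T^\sharp$. Conversely, suppose that $y+\lambda r\in T$ for all large $\lambda$. By convexity, a single $L_h$ contains these points for all large $\lambda$. Then $r\in C_h$, and so $y\in L_h^\sharp$.

No $L_h^\sharp$ contains an integer point, since part 1 would then give one in $L_h$. In particular $I_h^\sharp\neq\emptyset$, and $D^\sharp$ is a disjunction. By part 2, a line with a half-line in $L_h^\sharp$ lies in $L_h^\sharp$. Hence $D^\sharp$ is straight. ∎

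All these objects can be computed from the terms of $D$.

### 2.2 Closures of straight disjunctions

The next proof follows [7, 10] in using induction on faces and the fact that large coefficients give thin strips.

*Proof of Theorem 2.* We have $T=\bigcup_hL_h^\sharp$. Call the elements of the sets $I_h^\sharp$ *rows*.

*Claim.* Let $Q$ be a rational polytope. Every infinite sequence of integral maps has a subsequence $(\varphi_j)$ such that any $x\in Q$ that survives some $\varphi_i$ lies in $Q(\varphi_j,D)$ for all large $j$.

This property passes to further subsequences. We use induction on $\dim Q$, the case of a point being clear. The values of $a^T\varphi_j$ at the vertices of $Q$ have bounded denominators. After passing to a subsequence, each row $(a,b)$ is therefore of one of two kinds. Either it is *fixed*, meaning that the restriction of $a^T\varphi_j$ to $Q$ does not depend on $j$, or $\max_Q|a^T\varphi_j|\to\infty$. In the second case, the relative volume of $\{x\in Q:b-\omega<a^T\varphi_j(x)<b\}$ tends to zero.

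Cut $Q$ into rational polytopes $R$ of the same dimension, using the hyperplanes $a^T\varphi_j(x)=b$ of the fixed rows that are not constant on $Q$. By induction, we may assume that the claim holds for all facets of all these polytopes.

Now let $x\in\operatorname{relint}R$ survive $\varphi_i$. If all rows of $L_h^\sharp$ are fixed, then $\varphi_j^{-1}(L_h^\sharp)$ misses $x$, and hence misses $\operatorname{relint}R$, for every $j$. It follows that the relative volume of $R\cap\varphi_j^{-1}(T)$ tends to zero. Whenever $x\notin Q(\varphi_j,D)$, separation shows that this set contains half of a fixed ball in $R$ around $x$. This can happen only finitely often, and the claim follows.

Let $P$ be polytopal. Each $P(\varphi,D)$ is a rational polytope whose vertices survive $\varphi$. If a list had no finite dominating sublist, we could choose a sequence from it with $P(\varphi_i,D)\not\subseteq P(\varphi_j,D)$ for all $i<j$. Apply the claim to each polytope of $P$ in turn, and let $\varphi_i$ be the first map of the resulting subsequence. For large $j$, all vertices of $P(\varphi_i,D)$ lie in $P(\varphi_j,D)$, a contradiction.

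Finally, let $P=Q+\operatorname{cone}(v_1,\dots,v_q)$, where $Q$ is a rational polytope and the $v_i$ are integer vectors. Put $M=s\omega+1$. If $x$ survives $\varphi$ and $v$ is an integer vector, then one of $x+v,\dots,x+Mv$ survives. Indeed, for each $h$ choose a row of $L_h^\sharp$ with $a^T\varphi(x)\ge b$. Along the progression, $a^T\varphi$ is constant or changes by a nonzero integer at each step. So at most $\omega$ of the points are mapped into $L_h^\sharp$.

Applying this repeatedly with $v=-v_i$ and with $v=v_i$ gives

$$P(\varphi,D)=Q'(\varphi,D)+\operatorname{cone}(v_1,\dots,v_q),\qquad\text{where } Q'=Q+\sum_i[0,M]v_i .$$

The polytope $Q'$ does not depend on $\varphi$, so the polytopal case completes the proof. ∎

### 2.3 Facets and strips

The following observation is closely related to [5, Lemma 2.6] and [17, Lemma 3].

**Lemma 2.** *Suppose that a full-dimensional polytope $C$ is the intersection of a family of closed convex sets. Then each facet-defining inequality of $C$ is a limit of inequalities, each valid for some member of the family.*

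*Proof.* Let $z$ lie in the relative interior of the facet, and take points $z_\nu\notin C$ converging to $z$. By separation, there are unit vectors $\gamma_\nu$ such that $\gamma_\nu^Tx\le\gamma_\nu^Tz_\nu$ is valid for some member. A subsequence of these inequalities converges to one that is valid for $C$ and tight at $z$. Up to scaling, it is the inequality of the facet. ∎

A *strip* is the region between two parallel hyperplanes, and its width is their Euclidean distance. As in [10], we use the plank theorem.

**Lemma 3** (Bang [4])**.** *If finitely many strips cover a ball, then the sum of their widths is at least the diameter of the ball.*

## 3 Closures of a Finite Union of Polytopes

In this section $\mathcal D$ is any nonempty family of disjunctions in $\mathbb R^k$, possibly infinite. We write $\operatorname{Cl}_{\mathcal D}(P)=\bigcap_{D\in\mathcal D}\operatorname{Cl}_D(P)$ and $\mathcal D^\sharp=\{D^\sharp:D\in\mathcal D\}$. A set is *coverable* if it is $D$-coverable for some $D\in\mathcal D$. We study the condition

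$$\text{for every }D\in\mathcal D,\text{ every compact subset of }T^\sharp\text{ is coverable.}\tag{1}$$

### 3.1 Sufficiency of the covering condition

**Proposition 4.** *If (1) holds and $P$ is a polytopal set or a rational polyhedron, then $\operatorname{Cl}_{\mathcal D}(P)=\operatorname{Cl}_{\mathcal D^\sharp}(P)$.*

*Proof.* The inclusion $\supseteq$ follows from $D^\sharp\subseteq D$. For the other inclusion, suppose that $x^*\notin P(\varphi,D^\sharp)$. This set is a rational polyhedron by Theorem 2. Hence there is a rational pair $(c,\beta)$ such that $c^Tx<\beta$ on it and $c^Tx^*\ge\beta$. The set

$$K=\varphi(\{x\in P:c^Tx\ge\beta\})$$

lies in $T^\sharp$. It suffices to show that $K$ is coverable. Indeed, if $\psi(K)$ misses $D'\in\mathcal D$, then $c^Tx<\beta$ on $P(\psi\circ\varphi,D')$, and so $x^*\notin\operatorname{Cl}_{\mathcal D}(P)$.

If $K$ is compact, we apply (1). Otherwise $K$ is an unbounded rational polyhedron. Let $V$ be the linear span of its recession cone, and let $r$ lie in the relative interior of that cone. Every $y\in K+V$ satisfies $y+\lambda r\in K$ for large $\lambda$. As $D^\sharp$ is straight, $K+V\subseteq T^\sharp$.

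Since $V$ is rational, there is an integral linear projection $\rho:\mathbb R^k\to\mathbb R^k$ with kernel $V$. The set $\rho(K)$ is a polytope in $K+V$, so it is coverable by (1). Composing with $\rho$ shows that $K$ is coverable. ∎

### 3.2 Necessity of the covering condition

The next proposition is the central step of the paper.

**Proposition 5.** *Let $K_0,K_1\subseteq\mathbb R^p$ be polytopal sets such that*

*(i) $(K_0\times\{0\})\cup(K_1\times[\delta,1/\delta])$ is coverable for every $\delta\in(0,1)$, and*

*(ii) $K_0\cup K_1$ is not coverable.*

*Then $\operatorname{Cl}_{\mathcal D}(X)$ is not a polytope for the polytopal set $X$ in (2), which depends only on $K_0$, $K_1$ and $k$.*

*Proof.* The integer variables are $y\in\mathbb R^p$ and $u=(u_0,\dots,u_k)$. The continuous variables are $w=(w_0,\dots,w_{2k})$. For $0\le i\le k$, let $J_iu\in\mathbb R^{2k+1}$ have the entries of $u$ in positions $i,\dots,i+k$, and zeros elsewhere. Let $Z$ consist of the positive and negative unit vectors in the $(y,u)$-coordinates, together with the negative unit vectors in the $w$-coordinates. Define

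$$X=\big(K_0\times\{0\}\times[-1,1]^{2k+1}\big)\ \cup\ \bigcup_{i=0}^k\big\{(y,u,J_iu):y\in K_1,\ \|u\|_\infty\le1\big\}\ \cup\ Z.\tag{2}$$

Let $C=\operatorname{Cl}_{\mathcal D}(X)$. The points of $Z$ survive every integral map, so $C$ is full-dimensional and contains the origin.

*Step 1: for every positive integer $N$, the inequality*

$$\sum_{j=0}^{2k}N^{-j}w_j\le0\tag{3}$$

*is valid for $C$.* Let $a=(N^k,N^{k-1},\dots,1)$ and $0<\delta\le1/\|a\|_1$. Take a disjunction and a map $\psi$ given by (i), and put $\varphi(y,u)=\psi(y,a^Tu)$.

No point of the first set in (2) survives $\varphi$. A surviving point $(y,u,J_iu)$ of one of the middle sets has $a^Tu<\delta$. At such a point, the left side of (3) equals $N^{-i-k}a^Tu$, which is less than $\delta$. The points of $Z$ satisfy (3). Hence the left side of (3) is at most $\delta$ on $C$, and we let $\delta\to0$.

Assume from now on that $C$ is a polytope. Since $Z\subseteq C$, every facet through the origin has the form $c^Tw\le0$ with $c\ge0$.

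*Step 2: for every such facet, the matrix $H(c)=(c_{i+j})_{0\le i,j\le k}$ is singular.* By Lemma 2, there are inequalities

$$\alpha_\nu^T(y,u)+(c^\nu)^Tw\le\beta_\nu,\qquad\text{with }\alpha_\nu\to0,\quad c^\nu\to c,\quad\beta_\nu\to0,$$

that are valid for sets $X(\varphi_\nu,D_\nu)$ with $D_\nu\in\mathcal D$. As $u$ has $k+1$ coordinates and $\varphi_\nu$ has only $k$, there is a vector $u^\nu$ with $\|u^\nu\|_\infty=1$ such that $\varphi_\nu(y,\pm u^\nu)=\varphi_\nu(y,0)$ for all $y$. By (ii), there is a point $y^\nu\in K_0\cup K_1$ with $\varphi_\nu(y^\nu,0)\in D_\nu$.

Fix $i$. If $y^\nu\in K_0$, the two points $(y^\nu,0,\pm J_iu^\nu)$ lie in $X$ and survive. If $y^\nu\in K_1$, the same holds for the two points $(y^\nu,\pm u^\nu,\pm J_iu^\nu)$. In both cases

$$|(c^\nu)^TJ_iu^\nu|\le\beta_\nu+O(\|\alpha_\nu\|).$$

A limit point $u\ne0$ of $(u^\nu)$ therefore satisfies $c^TJ_iu=0$ for $i=0,\dots,k$. These equations say that $H(c)u=0$.

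*Step 3.* If $c_{k+1}=\dots=c_{2k}=0$, then $\det H(c)=\pm c_k^{k+1}$, and Step 2 gives $c_k=0$. There are finitely many facets through the origin, and their normals are nonnegative. Hence, for some $M$, all these normals satisfy

$$c_k\le M(c_{k+1}+\dots+c_{2k}).$$

Inequality (3) is valid for $C$ and tight at the origin, so its normal is a nonnegative combination of these normals. Thus $N^{-k}\le MkN^{-k-1}$ for all $N$, which is impossible. ∎

**Proposition 6.** *If $\operatorname{Cl}_{\mathcal D}(P)$ is a polytope for every polytopal set $P$, then (1) holds.*

*Proof.* Fix $D\in\mathcal D$, and consider the open sets

$$T_h=L_1^\sharp\cup\dots\cup L_h^\sharp\cup L_{h+1}\cup\dots\cup L_s .$$

Then $T_0=T$ and $T_s=T^\sharp$. We show by induction that all compact subsets of $T_h$ are coverable. For $h=0$ we use the identity map.

A compact subset of $T_h$ lies in $K_0\cup K_1$ for some polytopal sets $K_0\subseteq T_{h-1}$ and $K_1\subseteq L_h^\sharp$. Given $\delta$, Lemma 1 provides a positive integer $N$ with $K_1+\lambda r_h\subseteq L_h$ for all $\lambda\ge N\delta$. The integral map $(y,\zeta)\mapsto y+N\zeta r_h$ sends

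$$(K_0\times\{0\})\cup(K_1\times[\delta,1/\delta])$$

onto a compact subset of $T_{h-1}$, which is coverable by induction. So condition (i) of Proposition 5 holds. Condition (ii) must then fail, which means that $K_0\cup K_1$ is coverable. ∎

Propositions 4 and 6 and Theorem 2 give the following.

**Corollary 7.** *If $\operatorname{Cl}_{\mathcal D}(P)$ is a polytope for every polytopal set $P$, then $\operatorname{Cl}_{\mathcal D}=\operatorname{Cl}_{\mathcal D^\sharp}$ on all polytopal sets and all rational polyhedra. The converse holds when $\mathcal D$ is finite.*

## 4 Closures of a Single Polytope

We return to one disjunction $D$. We first check that the covering condition is preserved under products, and then reduce unions of polytopes to single polytopes.

**Lemma 8.** *If $D\subseteq\mathbb R^k$ and $D'\subseteq\mathbb R^{k'}$ satisfy Theorem 3(c), then so does $D\times D'$.*

*Proof.* The complement of $D\times D'$ is the union of the convex sets $L_h\times\mathbb R^{k'}$ and $\mathbb R^k\times L'_h$. Any half-line in this union has a tail in one of them. So the complement of $(D\times D')^\sharp$ lies in $(T^\sharp\times\mathbb R^{k'})\cup(\mathbb R^k\times T'^\sharp)$. A compact subset of this set lies in $(K\times\mathbb R^{k'})\cup(\mathbb R^k\times K')$ for some compact $K\subseteq T^\sharp$ and $K'\subseteq T'^\sharp$. The product of covering maps for $K$ and $K'$ covers it. ∎

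We will place the polytopes of a union over distinct $0/1$ points, as in the embedding formulations of Vielma [16]. An integral map could exploit these labels to treat different polytopes differently. The next lemma prevents this.

**Lemma 9.** *Let $p,F$ be positive integers and let $\varepsilon>0$ be rational. For every $m$ above a computable bound, there is a coloring $f:\{0,1\}^m\to\{1,\dots,p\}$ with the following property. If a polyhedron is defined by at most $F$ inequalities and contains at least $\varepsilon2^m$ points of $\{0,1\}^m$, then it contains a point of every color.*

*Proof.* A set $A=\{z\in\{0,1\}^m:\gamma^Tz\ge\beta\}$ is determined by its cardinality and the sum of its elements (Chow [6]). Indeed, if $A'$ has the same cardinality and sum, then $\gamma^Tz-\beta$ has the same total over $A\setminus A'$ as over $A'\setminus A$. Comparing signs shows that both sets are empty.

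There are thus at most $(2^m+1)^{F(m+1)}$ intersections of $F$ such sets. A uniformly random coloring fails with probability at most

$$p\,(2^m+1)^{F(m+1)}(1-1/p)^{\varepsilon2^m},$$

which is less than $1$ for large $m$. ∎

**Proposition 10.** *Given a disjunction $D$ and a nonempty polytopal set $X\subseteq\mathbb R^{n+l}$, one can compute an integer $m$ with the following property. There is a rational polytope $P\subseteq\mathbb R^m\times\mathbb R^{n+l}$, with $m+n$ integer variables, such that $\operatorname{Cl}_D(X)$ is the projection of $\operatorname{Cl}_{D\times E_m}(P)$.*

*Proof.* Let $X=X_1\cup\dots\cup X_p$, and let $D_1,\dots,D_d$ be the terms of $D$. Consider any set of the form

$$A_{ij}=\{z\in\mathbb R^m:\ \text{some }x\in X_i\text{ satisfies }\varphi(z,x)\in D_j\text{ and }\gamma^Tz+c^Tx\ge\beta\},\tag{4}$$

where $\varphi$ is affine. By Fourier–Motzkin elimination of $x$, it is defined by at most $F$ inequalities. Here $F$ is computable and does not depend on $m,\varphi,\gamma,c,\beta$. Choose $m>(4s\omega)^2$ and $f$ as in Lemma 9, with $\varepsilon=1/(2pd)$.

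Let $\bar z=(\frac12,\dots,\frac12)$ and $O=\{z:\|z-\bar z\|_1\le m/4\}$. Let $B$ be a rational box that contains all points within distance $R=s\omega+m+1$ of $\operatorname{conv}X$. Define

$$P=\operatorname{conv}\Big((O\times B)\ \cup\bigcup_{v\in\{0,1\}^m}\{v\}\times X_{f(v)}\Big).$$

Suppose that $(z,x)\in P$ and $z\in E_m$. Then $\sum_i(2v_i-1)(z_i-\frac12)\ge m/2$ for some $v\in\{0,1\}^m$. The left side equals $m/2$ at $v$, and it is smaller on $O$ and at all other $0/1$ points. Hence $z=v$ and $x\in X_{f(v)}$. The maps $(z,x)\mapsto(\varphi(x),z)$ now show that the projection of $\operatorname{Cl}_{D\times E_m}(P)$ lies in $\operatorname{Cl}_D(X)$.

Conversely, let $x^*\in\operatorname{Cl}_D(X)$, and suppose that $(\bar z,x^*)\notin\operatorname{Cl}_{D\times E_m}(P)$. Then there are an integral map $(\varphi,\chi)$ into $\mathbb R^k\times\mathbb R^m$ and an inequality

$$\gamma^Tz+c^Tx<\beta\tag{5}$$

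that holds at all surviving points of $P$ and fails at $(\bar z,x^*)$. Call $z$ *high* if $\gamma^Tz\ge\gamma^T\bar z$. Note that (5) fails at $(z,x)$ whenever $z$ is high and $c^Tx\ge c^Tx^*$.

*Case 1: $\chi$ depends on $x$.* For each fixed $z$, the points $x$ with $\chi(z,x)\notin E_m$ lie in a strip of width at most $m$. For each $h$, consider the functions $a^T\varphi$ with $(a,b)\in I_h^\sharp$. There are three possibilities.

- One of them depends on $x$. Then, for each fixed $z$, the points $x$ with $\varphi(z,x)\in L_h^\sharp$ lie in a strip of width at most $\omega$.
- None depends on $x$, but one depends on $z$. Then $\varphi(z,x)\in L_h^\sharp$ forces $z$ into a strip of width at most $\omega$.
- All are constant. Then $\varphi^{-1}(L_h^\sharp)$ is empty, because the integer point $\varphi(0,0)$ is not in $L_h^\sharp$.

The set $O$ contains the ball of radius $\sqrt m/4$ around $\bar z$. Its high points therefore contain a ball of diameter $\sqrt m/4>s\omega$. By Lemma 3, some high $z\in O$ avoids all strips of the second kind.

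Similarly, $\{x\in B:c^Tx\ge c^Tx^*\}$ contains a ball of diameter $R>s\omega+m$. So it contains a point $x$ outside all the remaining strips for this $z$. The point $(z,x)$ lies in $P$, survives, and violates (5), a contradiction.

*Case 2: $\chi$ does not depend on $x$.* Then $\chi(z,x)\in\mathbb Z^m\subseteq E_m$ for all $z\in\{0,1\}^m$. Consequently, no $0/1$ point of the set $A_{ij}$ in (4) has color $i$, since it would give a surviving point of $P$ that violates (5).

Let $z\in\{0,1\}^m$ be high. The map $\varphi(z,\cdot)$ is integral and $x^*\in\operatorname{Cl}_D(X)$. So some $x\in X$ satisfies $\varphi(z,x)\in D$ and $c^Tx\ge c^Tx^*$, and hence $z$ lies in some $A_{ij}$. At least half of the $0/1$ points are high, so some $A_{ij}$ contains at least $\varepsilon2^m$ of them. By Lemma 9 it contains one of color $i$, a contradiction. ∎

We can now prove the main result.

*Proof of Theorem 3.* With $\mathcal D=\{D\}$, Proposition 6 gives (a) $\Rightarrow$ (c), and Proposition 4 gives (c) $\Rightarrow$ (d). Theorem 2 gives (d) $\Rightarrow$ (a).

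The disjunction $E_m$ is straight because its complement is bounded, so it satisfies (c). If $D$ satisfies (c), then so does $D\times E_m$ by Lemma 8, and (b) follows from the implications just proved. Finally, (b) $\Rightarrow$ (a) follows from Proposition 10, since a projection of a polytope is a polytope. ∎

Cross cuts arise from split cuts by taking a product. Theorem 3 and Lemma 8 show how far this construction can be extended.

**Corollary 11.** *Consider the classes of disjunctions that contain every $E_m$, are closed under products, and have polyhedral closures on all rational polytopes. There is a largest such class, and it consists of the disjunctions satisfying Theorem 3(c).*

## 5 Finite Generation and Arbitrary Lists

### 5.1 Finitely generated closures

*Proof of Theorem 4.* Clearly (b) implies (a).

Assume (c), and let $P$ be polytopal. By Theorem 2, there is a dominating list $\varphi_1,\dots,\varphi_N$ for $D^\sharp$ on $P$. Choose integral maps $\psi_i$ that send the bounded sets $\varphi_i(P)\cap T^\sharp$ into $T$. For every $\varphi$ there is an index $i$ with

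$$P(\psi_i\circ\varphi_i,D)\subseteq P(\varphi_i,D^\sharp)\subseteq P(\varphi,D^\sharp)\subseteq P(\varphi,D).$$

This proves (b).

Now assume (a). Then the conditions of Theorem 3 hold. Let $B\subseteq\mathbb R^k$ be a rational box. With integer variables $y$ and one continuous variable $w$, let $P$ consist of the points $(\pm e_i,0)$, the point $(0,-1)$, and the polytopes

$$\{(y,w):y\in B,\ 0\le w\le b-a^Ty\text{ for all }(a,b)\in I_h^\sharp\},\qquad h=1,\dots,s.$$

For each $\varepsilon>0$, the part of $P$ with $w\ge\varepsilon$ projects onto a compact subset of $T^\sharp$, which is $D$-coverable. So $w\le0$ is valid for $\operatorname{Cl}_D(P)$. The listed points survive every map, so the closure is full-dimensional and $w\le0$ defines a facet of it.

The closure is a finite intersection of polytopes $P(\varphi,D)$, so $w\le0$ is valid for one of them. The part of $P$ with $w>0$ projects onto $B\cap T^\sharp$. Hence the corresponding $\varphi$ maps $B\cap T^\sharp$ into $T$, which proves (c). ∎

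### 5.2 Closures with respect to a list

*Proof of Theorem 5.* If $D$ is straight, we apply Theorem 2. Otherwise, some $D\cap L_h^\sharp$ contains a rational point $y$. Put $r=r_h$ and

$$\Pi=\{(\mu,\lambda)\in[0,1]\times\mathbb R:\ \mu y+\lambda r\in D\}.$$

This is a finite union of rational polyhedra. It contains $\{0\}\times\mathbb Z$ and $(1,0)$, but it does not contain $(1,\lambda)$ for large $\lambda$.

Let $\mu_0$ be the largest value of $\mu$ on those polyhedra of $\Pi$ on which $\lambda$ is unbounded above. These have $(0,1)$ as a recession direction, so $\mu_0$ is rational and $\mu_0<1$. Choose $\lambda_0\ge0$ such that

- $(\mu_0,\lambda)\in\Pi$ for all $\lambda\ge\lambda_0$, and
- $\lambda\le\lambda_0$ whenever $(\mu,\lambda)\in\Pi$ and $\mu>\mu_0$.

Let $q$ be a positive integer with $qy\in\mathbb Z^k$. We use integer variables $(x_0,v)\in\mathbb R\times\mathbb R^2$, and we write $\mu=qx_0$ and $\sigma=(\mu-\mu_0)/(1-\mu_0)$. Let

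$$P=\{(x_0,v):\ 0\le\sigma\le1,\ -1\le v_i\le2\sigma\text{ for }i=1,2\}.$$

The list $\Phi$ consists of the maps

$$\mu y+\lambda r,\qquad\text{where }\lambda=N(a^Tv+3-4\sigma).$$

Here $a\in\mathbb R^2_+$ is any rational unit vector, and $N\ge\lambda_0$ is any positive integer for which $\lambda$ is an integral function of $(x_0,v)$.

A surviving point of $P$ with $\sigma>0$ has $\lambda\le\lambda_0$, and so $a^Tv\le\sigma+\lambda_0/N$. This inequality also holds on $P$ when $\sigma=0$. Letting $N\to\infty$, we see that the closure satisfies $a^Tv\le\sigma$ for all $a$ as above.

On the other hand, all points of $P$ with $\sigma=0$ survive, and so do those with $\sigma=1$ and $a^Tv=1$. Let $a'\in\mathbb R^2_+$ be any unit vector, and choose $\tau\in[0,1]$ with $a^T(a'+\tau\mathbf 1)=1$. In the coordinates $(\sigma,v)$, the point $(\frac12,\frac12a')$ is the midpoint of the surviving points $(1,a'+\tau\mathbf 1)$ and $(0,-\tau\mathbf 1)$ of $P$. It therefore lies in the closure.

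Thus the part of the closure with $\sigma=\frac12$ and $v\ge0$ lies in a quarter disc and contains its circular arc. It is not a polyhedron. ∎

### 5.3 The three classes are different

**Example 1.** Suppose that $T$ is a single open polyhedron. By Lemma 1, an integer translation moves any bounded subset of $T^\sharp$ into $T$, so the conditions of Theorem 4 hold. For $T=\{y\in\mathbb R^2:0<y_1<1,\ y_2>0\}$, the disjunction is not straight.

**Example 2.** In $\mathbb R^2$, let

$$T=\{-1<y_1<0\}\ \cup\ \{0<y_1<1,\ y_2>0\}\ \cup\ \{|y_1|<1,\ 0<y_2<1\}.$$

Then $T^\sharp=\{0<|y_1|<1\}\cup(\{0\}\times(0,1))$. Let $K\subseteq T^\sharp$ be compact. On the part of $K$ with $y_1\ge0$ and $y_2\le0$, the coordinate $y_1$ is bounded away from zero. So $(y_1,y_2)\mapsto(y_1,y_2+Ny_1)$ maps $K$ into $T$ for large $N$, and the conditions of Theorem 3 hold.

Suppose that an integral map $(\psi_1,\psi_2)$ sends $T^\sharp\cap[-2,2]^2$ into $T$. This set is dense in $[-1,1]\times[-2,2]$, and $|\psi_1|<1$ on it, so $\psi_1\in\{0,y_1,-y_1\}$. If $\psi_1=0$, then $0<\psi_2<1$ on this set, which is impossible for an integral function.

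If $\psi_1=\pm y_1$, then $\psi_2(0,y_2)$ equals $y_2$ or $1-y_2$. So $\psi_2$ is negative near $(0,-1)$ or near $(0,2)$, and nearby points with $\psi_1>0$ are mapped into $D$. Hence the conditions of Theorem 4 fail. For this disjunction, all closures of polytopal sets are polytopes, but some are not finitely generated.

## 6 The Crooked Cross Closure of a Union of Polytopes

The covering condition is easy to test for many disjunctions built from splits.

**Proposition 12.** *Suppose that $T^\sharp=\bigcup_{i=1}^t\{y:0<g_i(y)<1\}$, where the $g_i$ are integral affine functions whose normals are primitive, are pairwise nonparallel, and span $\mathbb R^k$. Then the conditions of Theorem 3 hold if and only if $D$ is straight.*

*Proof.* Only one direction needs proof. Suppose that $y^*\in T^\sharp\setminus T$. Let $G$ be the set of affine maps $\psi:\mathbb R^k\to\mathbb R^k$ such that, for some permutation $\pi$, we have $g_{\pi(i)}\circ\psi\in\{g_i,1-g_i\}$ for all $i$. Since the normals span $\mathbb R^k$, the set $G$ is finite, and its members are bijections that preserve $T^\sharp$.

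For each $i$ and each $\tau\in\{\frac15,\frac45\}$, choose a grid in the hyperplane $g_i=\tau$. It has $t+1$ consecutive points along each of $k-1$ linearly independent integer vectors. Let $K\subseteq T^\sharp$ be the finite set formed by these grids and by the points $\psi^{-1}(y^*)$, $\psi\in G$. Suppose that an integral map $\psi$ sends $K$ into $T$.

If $g_j\circ\psi$ is not constant on one of the hyperplanes, it takes values in $(0,1)$ on at most a $1/(t+1)$ fraction of its grid. So on each hyperplane $g_i=\tau$, some $g_j\circ\psi$ is constant with value in $(0,1)$. Then $g_j\circ\psi=ag_i+b$ for some integers $a\ne0$ and $b$.

The same $j$ cannot occur for two indices $i$, because the normals are nonparallel. Each $i$ therefore has exactly one $j$, which works for both values of $\tau$. This gives $\frac35|a|<1$, so $g_j\circ\psi\in\{g_i,1-g_i\}$. Hence $\psi\in G$, and $y^*\in\psi(K)\subseteq T$, a contradiction. ∎

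The *crooked cross* disjunction of Dash, Dey and Günlük [9] is

$$D=\{y\in\mathbb R^2:y_1\le0,\ y_2-y_1\notin(0,1)\}\ \cup\ \{y\in\mathbb R^2:y_1\ge1,\ y_2\notin(0,1)\}.$$

Here $T^\sharp$ is the union of the three split sets given by $y_1$, $y_2$ and $y_2-y_1$, and it contains the point $(-2,\frac12)\in D$. Proposition 12 gives the following.

**Corollary 13.** *There is a finite union of rational polytopes, with integer and continuous variables, whose crooked cross closure is not a polyhedron.*

Thus the first statement of Theorem 1 fails for crooked cross cuts, although their closure on every single rational polyhedron is polyhedral [8, 12].

## 7 Deciding Polyhedrality

We use the negative solution of Hilbert's tenth problem [14] in the following standard form. No algorithm decides whether a finite system of equations

$$\xi_i=1,\qquad\xi_i+\xi_j=\xi_h,\qquad\xi_i\xi_j=\xi_h\tag{6}$$

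has a solution in positive integers $\xi_1,\dots,\xi_N$.

*Proof of Theorem 6.* Given a system (6), we use coordinates $(y,\eta,\sigma,\tau)\in\mathbb R\times\mathbb R\times\mathbb R^N\times\mathbb R^N$, and we write $\theta=3-6y$. Let $D$ have the terms $y\le0$ and $y\ge1$, together with the following *extra terms*.

1. The sets $\{y=\frac15,\ \eta\ge\frac15\}$, $\{y=\frac45,\ \eta\ge\frac15\}$ and $\{y=\frac14,\ \eta\le-\frac14\}$.
2. For each $i$ and each $\theta_0\in\{-1,0,1\}$, the set $\{\eta=0,\ \theta=\theta_0,\ |\tau_i-\theta_0\sigma_i|\ge\frac16\}$.
3. For each $i$, the set $\{\eta=0,\ \theta=0,\ \sigma_i\le0\}$. For each linear equation $\ell(\xi)=0$ of (6), the set $\{\eta=0,\ \theta=0,\ |\ell(\sigma)|\ge1\}$.
4. For each equation $\xi_i\xi_j=\xi_h$, the set $\{\eta=0,\ 0\le\theta\le1,\ \tau_i=1,\ |\sigma_j-\tau_h|\ge\theta\}$.

Each set involving an absolute value is a union of two rational polyhedra. From any point with $0<y<1$, one of the two half-lines in the $\eta$-direction eventually lies in $T$. Hence $T^\sharp=\{0<y<1\}$.

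*Claim.* An integral map $y\mapsto(y,\eta(y),\sigma(y),\tau(y))$ avoids all extra terms if and only if it equals $(y,0,\xi,\theta\xi)$ for a positive integer solution $\xi$ of (6).

Avoiding the first group means that $\eta(\frac15)\le0$, $\eta(\frac45)\le0$ and $\eta(\frac14)\ge0$. Since $\eta$ is affine, this is equivalent to $\eta\equiv0$.

At $\theta\in\{-1,0,1\}$, integral functions of $y$ take values in $\frac16\mathbb Z$. So avoiding the second group means that each polynomial $\tau_i-\theta\sigma_i$, of degree at most two, has three zeros. Equivalently, $\sigma$ is a constant integer vector $\xi$, and $\tau=\theta\xi$.

Avoiding the third group then means that $\xi$ is positive and satisfies the linear equations. In the fourth group, $\tau_i=1$ forces $\theta=1/\xi_i$, and the last inequality becomes $|\xi_i\xi_j-\xi_h|\ge1$. This proves the claim.

Let $K_0=\{\frac14,\frac34\}$ and $K_1=\{\frac15,\frac45\}\cup[\frac13,\frac23]$. Form the set $X$ in (2) with $k=2N+2$, and compute the integer $m$ of Proposition 10 for $D$ and $X$.

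Suppose that (6) has a solution $\xi$. Then $(y,\eta,\sigma,\tau)\mapsto(y,0,\xi,\theta\xi)$ maps all of $T^\sharp$ into $T$. So $D$ satisfies the conditions of Theorems 3 and 4. By Lemma 8 and Theorems 2 and 3, $\operatorname{Cl}_{D\times E_m}(P)$ is a polyhedron for every rational polyhedron $P$.

Suppose instead that (6) has no solution. The map $(y,\zeta)\mapsto(y,-\zeta,0,0)$ shows that condition (i) of Proposition 5 holds. If an integral map sent $K_0\cup K_1$ into $T$, its first coordinate would be $y$ or $1-y$. Since $K_0\cup K_1$ is symmetric about $\frac12$, we could take it to be $y$. Every extra term has $y\in K_0\cup K_1$, so the claim would give a solution of (6). Hence condition (ii) holds as well.

It follows that $\operatorname{Cl}_D(X)$ is not a polytope, so $D$ fails the conditions of Theorems 3 and 4. By Proposition 10, $\operatorname{Cl}_{D\times E_m}(P)$ is not a polytope for some rational polytope $P$.

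Both $D$ and $D\times E_m$ are computable from the system. An algorithm for any of the three properties in the theorem would therefore decide the solvability of (6). ∎
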